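# The Optimal Size of a Multiplicatively Weighted Subsample for Pairwise Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A subsample for a pairwise loss retains $r$ observations and gives the pair $(i,j)$ the weight $w_iw_j$. The weighted objective is quadratic in $w$, so the theory of subsampling for single sums does not apply. We determine how small such a subsample can be when it must approximate the full objective at every parameter value, for arbitrary data and an arbitrary nonnegative loss. Firstly, we prove a transfer theorem. If $A\eta^{-\alpha}$ freely weighted pairs always suffice for relative error $\eta$, where $0\le\alpha\le2$, then $A\varepsilon^{-1-\alpha/2}$ multiplicatively weighted observations suffice for error $\varepsilon$, up to logarithms. This size does not depend on the number $n$ of observations, whereas Poisson subsampling can need order $\sqrt n$. Secondly, we show that the bound is optimal in the worst case for every $A$ and $\alpha$. For losses spanning $d$ dimensions, the worst-case size is exactly of order $d/\varepsilon$. Thirdly, for losses that are analytic in the parameter, we give a nearly linear time algorithm whose subsample estimator is globally efficient with about $\sqrt n$ observations.

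## 1 Introduction

Subsampling replaces a massive dataset by a small weighted one. For objectives that are single sums, its possibilities are well understood. Optimal probabilities minimize the asymptotic variance of an estimator (Wang et al., 2018). Balanced designs reproduce prescribed totals (Deville and Tillé, 2004). Coresets approximate the whole objective with a number of terms that does not depend on $n$ (Talagrand, 1990; Matoušek, 1995; Batson et al., 2012).

Rank regression, ranking and metric learning minimize a sum over pairs. One way to reduce such a sum is to select pairs and weight them freely (Blom, 1976; Clémençon et al., 2016; Kong and Zheng, 2021). The other is to select observations and use all pairs among them with weights $w_iw_j$. The result is then again a weighted dataset, of the same form as the original one.

Li, Xia and Zhong (2026) developed the second approach as biweighted Poisson subsampling (BIPS). For convoluted rank regression (CRR; Zhou et al., 2024), they obtained the rate $r^{-1/2}$ and optimal Poisson probabilities. They left open how to subsample optimally for covariance estimation, metric learning and ranking. Multiplicative weights also appear in coresets for maximum cut, whose size depends on the density of the graph (Bhaskara et al., 2018). Davy et al. (2026) showed that, at an equal number of pairs, Poisson sampling of observations is less accurate than Poisson sampling of pairs.

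It has thus been unclear whether the restriction to weights $w_iw_j$ is inherently costly. There are three difficulties. (i) Independent sampling rarely retains both ends of an important pair. (ii) Retaining both ends of several pairs brings in all pairs between them, with weights that can no longer be chosen. (iii) Balancing makes the weights correlated, and correlation biases their products. We know of no earlier bound on the subsample size, free of $n$, that covers general pairwise losses.

Our contributions are as follows.

- Firstly, we prove that every coreset theorem for single sums yields a theorem for multiplicative weights (Theorem 3.1). If $N(\eta)$ freely weighted pairs suffice for error $\eta$, then, for regularly growing $N$, about $N(\sqrt\varepsilon)/\varepsilon$ observations suffice for error $\varepsilon$. No model, moment condition or smoothness is assumed.
- Secondly, we show that this law cannot be improved (Theorem 3.3). Multiplicative weights cost only logarithms at the Monte Carlo rate $\eta^{-2}$. They can beat that rate whenever free weights can, but keep exactly half of the gain in the exponent.
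- Thirdly, we apply the theorem to rank regression and to the three examples above (Corollary 3.4).
- Finally, we give a fast algorithm with error nearly $r^{-1}$, down to the statistical error of the full sample (Section 4).

The random walk in our proof builds on the cube method of Deville and Tillé (2004) and the discrepancy walks of Bansal (2010) and Lovett and Meka (2015). Repeated halving is used as in Talagrand (1990) and Reis and Rothvoss (2020). Our choice of design combines the variational arguments of Lewis (1978) and Figiel and Tomczak-Jaegermann (1979). It is close in purpose to results of Milman and Pisier (1987) and Dadush et al. (2018). All proofs are in the Appendix.

## 2 Methodology

### 2.1 Preliminaries

Fix observations $V_1,\dots,V_n$ and a symmetric loss $\ell(V_i,V_j;\beta)\ge0$. Each $\beta$ gives a vector $f=(f_e)$ of losses, indexed by the pairs $e=\{i,j\}$ with $i\ne j$. Let $\mathcal F$ be the family of these vectors. We allow $\mathcal F$ to be any set of nonnegative vectors, so it may combine several losses and include pair-specific multipliers.

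For nonnegative pair weights $u$ and $u'$, call $u'$ an *$\eta$-approximation* of $u$ if
$$|\langle u',f\rangle-\langle u,f\rangle|\le\eta\langle u,f\rangle\qquad\text{for all }f\in\mathcal F .$$
We compare two sizes.

- $N(\eta)$ is the smallest $N\ge1$ such that every $u$ has an $\eta$-approximation supported on at most $N$ pairs from the support of $u$.
- $r(\varepsilon)$ is the smallest number of nonzero coordinates of a vector $w\ge0$ for which $w\otimes w:=(w_iw_j)_{\{i,j\}}$ is an $\varepsilon$-approximation of the all-ones vector $\mathbf 1$.

The first is the usual coreset size, with each pair regarded as one data point. The second is the size of the best subsample. Minimizing the subsample objective minimizes the full objective within the factor $(1+\varepsilon)/(1-\varepsilon)$.

Throughout, $c$ and $C$ are positive constants, universal unless stated otherwise. The notation $\widetilde O(x)$ means $O(x\log^7x)$, and $\xi$ is a standard Gaussian vector.

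### 2.2 Limits of Poisson Subsampling

BIPS takes $w_i=\delta_i/\pi_i$ with independent $\delta_i\sim\mathrm{Bernoulli}(\pi_i)$, so that $\mathbb E(w_iw_j)=1$. Both independence and unbiasedness limit its accuracy. Let $\Delta(w)$ be the largest relative error of $w\otimes w$ over $\mathcal F$.

**Proposition 2.1.** *Let $n\ge8$ be even.*

*(i) There is a family consisting of one vector such that BIPS, with any probabilities satisfying $\sum_i\pi_i=r$, has $\mathbb P\{\Delta(w)\le1/2\}\le1/2+8r^2/n$.*

*(ii) There is a family of three vectors with the following property. Every random $w\ge0$ with expected support size at most $r$, and with $\mathbb E(w_iw_j)=1$ for all $i\ne j$, has $\mathbb E\Delta(w)^2\ge c/(r+1)-C/n$.*

A general method must therefore use dependent sampling. To beat $r^{-1/2}$, it must also accept some bias.

### 2.3 Sequentially Balanced Subsampling

Let the current weights $w$ have $k$ nonzero coordinates, and let $E$ be the set of pairs among these $k$ observations. Define a seminorm on $\mathbb R^E$ by
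$$\|v\|_w=\sup_{f}\frac{\big|\sum_{\{i,j\}\in E}v_{ij}w_iw_jf_{ij}\big|}{\sum_{\{i,j\}\in E}w_iw_jf_{ij}},$$
where $f$ ranges over the members of $\mathcal F$ with positive denominator, and an empty supremum is zero. Note that $\|v\|_w\le\|v\|_\infty$. Replacing each $w_i$ by $w_iy_i$ changes every objective by a relative amount of at most $\|y\otimes y-\mathbf 1\|_w$.

A *design* consists of a positive probability vector $\tau$ on $E$ and a balancing subspace $\mathcal B\subset\mathbb R^E$. Let $D=\mathrm{diag}(\tau)$, and let $P_{\mathcal B^\perp}$ be the orthogonal projection onto $\mathcal B^\perp$. The *width* of the design is
$$\omega=\mathbb E\big\|D^{-1/2}P_{\mathcal B^\perp}\xi\big\|_w .$$
It is the Gaussian counterpart of the uniform error of sampling pairs from $\tau$ and calibrating on $\mathcal B$.

One round of our method starts at $y=\mathbf 1$ and takes small random steps. Each step preserves $d=\dim\mathcal B$ totals to first order, and a coordinate stops when it reaches $0$ or $2$. We spread the resulting correlations so that no pair is biased by more than about $d/k$. A round removes a fixed fraction of the observations at an error of order
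$$\frac{d+1}k+\frac\omega{\sqrt k}.\tag{1}$$
We then choose a new design and repeat.

## 3 Theoretical Properties

### 3.1 Upper Bounds

**Theorem 3.1.** *For every $n$, every family $\mathcal F$ and every $0<\varepsilon\le1/4$,*
$$r(\varepsilon)\le C\Lambda\log^7\Lambda,\qquad\text{where}\quad\Lambda=\varepsilon^{-2}\sup_{0<\eta\le\sqrt\varepsilon}\eta^2N(\eta).$$
*In particular, if $N(\eta)\le A\eta^{-\alpha}$ for all $\eta\le\sqrt\varepsilon$, with $0\le\alpha\le2$, then $r(\varepsilon)=\widetilde O(A\varepsilon^{-1-\alpha/2})$.*

When the supremum is of the order of its value at $\eta=\sqrt\varepsilon$, the bound is $N(\sqrt\varepsilon)/\varepsilon$ up to logarithms. The theorem uses only the existence of the pair coresets, and not how they were constructed. If a design is known, the logarithms disappear.

**Theorem 3.2.** *Suppose that every $w$ admits a design with $\dim\mathcal B\le d$ and width at most $\omega$. Then, for $0<\varepsilon\le1/4$,*
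$$r(\varepsilon)\le C\Big(\frac{d+1}\varepsilon+\frac{\omega^2}{\varepsilon^2}\Big).$$
*In particular, if $\mathcal F$ spans a space of dimension $d\ge1$, then $r(\varepsilon)\le Cd/\varepsilon$.*

Both theorems also hold for losses of any fixed order $m$, such as triplet losses, with weights $w_{i_1}\cdots w_{i_m}$ and constants depending on $m$. See the remark after Lemma A.2.

### 3.2 Lower Bound

**Theorem 3.3.** *Let $A\ge1$ be an integer, $0\le\alpha\le2$ and $0<\varepsilon\le1/4$. For arbitrarily large $n$, there is a family with*
$$N(\eta)\le4A\eta^{-\alpha}\ \text{ for all }\eta\le1,\qquad r(\varepsilon)\ge\frac1{84}A\varepsilon^{-1-\alpha/2}.$$
*When $\alpha=0$, the family spans $3A$ dimensions.*

We make two observations. First, Theorem 3.1 is optimal up to logarithms, jointly in $A$ and $\varepsilon$. The bias term $d/k$ in (1) is therefore unavoidable in general.

Second, Carathéodory's theorem reproduces a $d$-dimensional family exactly with $d$ freely weighted pairs. It has no exact analogue for multiplicative weights. For $d\ge3$, Theorems 3.2 and 3.3 show that the worst-case size is of order $d/\varepsilon$.

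### 3.3 Examples

Write $Y_{ij}=Y_i-Y_j$ and $X_{ij}=X_i-X_j\in\mathbb R^p$. Below, each loss may be multiplied by arbitrary numbers $a_{ij}\ge0$, as in kernel-weighted pairwise difference estimators. *Additive error $\varepsilon$* means error at most $\varepsilon\sum_{i<j}a_{ij}$, uniformly in the parameter.

**Corollary 3.4.** *For every dataset and every choice of multipliers, the following numbers of observations suffice.*

*(i) Covariance estimation, with $p=1$ and loss $(X_{ij}Y_{ij}/2-\beta)^2$: $O(1/\varepsilon)$ for relative error $\varepsilon$.*

*(ii) Rank regression and CRR: $\widetilde O\big(p\log(p+2)/\varepsilon^2\big)$ for relative error $\varepsilon$. One subsample serves all $\beta\in\mathbb R^p$, all bandwidths and all nonnegative kernels.*

*(iii) Ranking with the 0–1 loss, when the sets of misranked pairs have at most $C_0m^v$ distinct traces on any $m$ pairs, with $v>1$: $\widetilde O\big(\varepsilon^{-2+1/(v+1)}\big)$ for additive error $\varepsilon$. The constant depends on $C_0$ and $v$.*

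*(iv) Metric learning with loss $\phi\big(Y_iY_j(1-X_{ij}^\top MX_{ij})\big)$, where $\phi\ge0$ is Lipschitz, $|Y_i|=1$, $\|X_i\|_2\le1$ and $\|M\|_F\le1$: $\widetilde O(\varepsilon^{-2})$ for additive error $\varepsilon$. The constant depends on $\phi$ but not on $p$.*

## 4 Practical Implementation

Theorem 3.1 is an existence result, and its construction inspects all pairs. For bounded kernels, a simpler round is enough and the totals can be estimated by sampling.

Let $g_{ij}=g_{ji}\in[-1,1]^d$ with $g_{ii}=0$. For a probability vector $w$, put $U(w)=\sum_{i,j}w_iw_jg_{ij}$.

**Algorithm 1.** Input: a size $r\ge4(d+1)$ and an integer $B\ge1$. Set $q=2(d+1)$ and $w=\mathbf 1/n$. While the support size $k$ of $w$ exceeds $r$, repeat the following.

1. **Grouping.** Form $\lfloor k/(2q)\rfloor$ disjoint groups of size $q$ among the $\lfloor k/2\rfloor$ observations with the smallest positive weights.
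2. **Pilot estimation.** For each grouped $i$, let $\widehat m_i$ be the average of $g_{iJ}$ over $\lceil B/k\rceil$ independent draws $J\sim w$.
3. **Balancing.** For each group $T$, find a vertex $x$ of the polytope
$$\Big\{x\in[-1,1]^T:\ \sum_{i\in T}w_ix_i=0,\ \sum_{i\in T}w_ix_i\widehat m_i=0\Big\}.$$
Replace $x$ by $-x$ if necessary, so that it has at least as many coordinates equal to $-1$ as to $1$.
4. **Update.** Draw independent signs $\sigma_T$, conditioned on at least half of them being $+1$. For $i\in T$, replace $w_i$ by $w_i(1+\sigma_Tx_i)$.

**Theorem 4.1.** *Algorithm 1 returns a probability vector $w$ with at most $r$ nonzero coordinates. It evaluates $O(n+B\log n)$ pairs, and its expected running time is this number times a polynomial in $d$. Each coordinate of $U(w)-U(\mathbf 1/n)$ has root mean square at most*
$$C\big(d/r+\sqrt{d/B}\,\log n\big).$$

For estimation, let the data be random and let $p$ be fixed. Let $\widehat\beta$ be the full-data estimator. We assume the following.

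- **(A1)** The loss is convex and differentiable in $\beta$. On a compact set $\Theta$, its gradient is a power series $\sum_\nu g_\nu(V_i,V_j)\beta^\nu$. There are known bounds $\|g_\nu\|_\infty\le b_\nu$ with $\sum_{|\nu|=m}b_\nu\sup_\Theta|\beta^\nu|=O(2^{-m})$.
- **(A2)** There are $\lambda,\delta>0$ such that, with probability tending to one, the ball of radius $\delta$ about $\widehat\beta$ lies in $\Theta$ and the average loss over all pairs is $\lambda$-strongly convex on it.

No smoothness in the observations is required. For example, consider CRR with the Gaussian kernel, a fixed bandwidth, bounded covariates with nonsingular covariance, and a true parameter interior to $\Theta$. The $(m+1)$th derivative of the CRR loss is at most $C^m\sqrt{m!}$ in absolute value, with $C$ depending on the bandwidth, which gives (A1). The Hessian converges uniformly on $\Theta$ to a positive definite limit. Together with the consistency of $\widehat\beta$, this gives (A2).

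**Corollary 4.2.** *Assume (A1), (A2) and $r/\log^pn\to\infty$. Run Algorithm 1 on the coordinates of $g_\nu/b_\nu$ for $|\nu|\le\log_2n$, with $B=\lceil n\log^{p+3}n\rceil$. Let $\widetilde\beta$ minimize $\sum_{i\ne j}w_iw_j\ell(V_i,V_j;\beta)$. Then*
$$\|\widetilde\beta-\widehat\beta\|_2=O_p\big(r^{-1}\log^pn\big)+o_p(n^{-1/2}).$$

If $r\gg\sqrt n\log^pn$, then $\widetilde\beta$ has the same $\sqrt n$-limit distribution as $\widehat\beta$. It minimizes an objective of the same form as BIPS-CRR, whose rate is $r^{-1/2}$, and it needs no preliminary estimate of $\beta$.

## 5 Discussion

The restriction to multiplicative weights changes the coreset exponent from $\alpha$ to $1+\alpha/2$, and the subsample size never needs to grow with $n$ when the pair coresets do not. The law results from a trade-off: each balancing constraint lowers the variance and adds bias of order $1/r$.

Several questions remain. (i) Our bounds are optimal in the worst case over families, and a particular loss may admit a smaller subsample. (ii) We have not tried to optimize the power of the logarithm in Theorem 3.1. (iii) A fast construction for sparse or unbounded losses would need some way to locate the important pairs. We have not studied Algorithm 1 numerically.

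## Appendix: Proofs

### A.1 Cited results

**(F1)** *Gaussian comparison* (Talagrand, 1987; Vershynin, 2018, Section 8.6). If $\mathbb Ee^{\langle\theta,Z\rangle}\le e^{\sigma^2\|\theta\|_2^2/2}$ for all $\theta$, then $\mathbb E\|Z\|\le C\sigma\,\mathbb E\|\xi\|$ for every seminorm.

**(F2)** *The $K$-convexity bound* (Pisier, 1989, Chapters 2 and 3). For a norm on $\mathbb R^m$ with dual norm $\|\cdot\|_*$, and any $m\times m$ matrix $T$,
$$\mathbb E\|T\xi\|_*\le C\log(m+1)\,\sup\{\operatorname{tr}(T^\top F):\ \mathbb E\|F\xi\|^2\le1\}.$$

We also use that the expected seminorm of a centred Gaussian vector increases with its covariance matrix. This follows from Jensen's inequality.

### A.2 One round

**Lemma A.1.** *Let $\mathcal U\subset\mathbb R^S$ have codimension at most $J$, where $1\le J\le|S|/2$. There is a matrix $0\preceq\Sigma\preceq I$ with range in $\mathcal U$, with $\operatorname{tr}\Sigma\ge|S|/2$, and with $|\Sigma_{ij}|\le2J/|S|$ for $i\ne j$.*

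*Proof.* Choose $T\subset S$ uniformly among the subsets of size $2J$. Let $\Pi_T$ be the orthogonal projection onto $\mathcal U\cap\mathbb R^T$, and put $\Sigma=\frac{|S|}{2J}\mathbb E\Pi_T$. The matrix $\Pi_T$ has rank at least $J$ and is dominated by the projection onto $\mathbb R^T$. This gives the trace bound and $\Sigma\preceq I$. Its $(i,j)$ entry is at most one in absolute value. It vanishes unless $i,j\in T$, which has probability at most $(2J/|S|)^2$. ∎

**Lemma A.2.** *Let $w$ have $k$ nonzero coordinates and a design with $\dim\mathcal B\le d$ and width $\omega$. If $k\ge16(d+1)$, there is $y\in[0,2]^k$ with at least $k/9$ zeros such that*
$$\|y\otimes y-\mathbf 1\|_w\le C\big((d+1)/k+\omega/\sqrt k\big).$$

*Proof.* **The walk.** Put $J=d+1$ and $\tau_i=\sum_{e\ni i}\tau_e$. Since $\sum_i\tau_i=2$, there is a set $I_0$ of $\lceil k/2\rceil$ observations with $\tau_i\le4/k$. Take $\gamma>0$ small, $\delta=\gamma\sqrt k$ and $t_*=\lceil128/\gamma^2\rceil$.

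Start at $y^0=\mathbf 1$. At time $t<t_*$, set $y^{t+1}=y^t+\gamma z^t$, with $z^t$ chosen as follows. Let
$$S_t=\{i\in I_0:\ \delta<y_i^t<2-\delta\}.$$
If $|S_t|<k/8$, put $z^t=0$ and $\Sigma_t=0$. Otherwise, consider the vectors $z\in\mathbb R^{S_t}$, extended by zero, that satisfy
$$\sum_iz_i=0,\qquad\big(\sqrt{\tau_{ij}}\,(y_i^tz_j+y_j^tz_i)\big)_{\{i,j\}\in E}\in\mathcal B^\perp.\tag{2}$$
They form a subspace of codimension at most $J$. Take $\Sigma_t$ from Lemma A.1, and put $z^t=\Sigma_t^{1/2}\sigma^t$, where $\sigma^t$ is a fresh vector of independent signs. Since $\|z^t\|_2\le\sqrt k$, the walk stays in $[0,2]^k$. The sets $S_t$ decrease. Write $y=y^{t_*}$.

**Progress.** Orthogonality of the increments gives
$$k\ge\mathbb E\|y-\mathbf 1\|_2^2\ge\gamma^2t_*\,\frac k{16}\,\mathbb P\{|S_{t_*}|\ge k/8\}.$$
So $|S_{t_*}|<k/8$ with probability at least $7/8$. On this event, let $n_0$ count the coordinates with $y_i\le\delta$, and $n_2$ those with $y_i\ge2-\delta$. Then $n_0+n_2\ge3k/8$. Since $\sum_i(y_i-1)=0$, we also have $n_2(1-\delta)\le n_0+k/8$. Hence $n_0\ge k/9$ once $\delta\le1/36$.

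**The first-order error.** Write $y_iy_j-1=M_{ij}+R_{ij}$, where
$$M_{ij}=\gamma\sum_t(y_i^tz_j^t+y_j^tz_i^t),\qquad R_{ij}=\gamma^2\sum_tz_i^tz_j^t.$$
Put $Z=D^{1/2}M$. For $\theta\in\mathbb R^E$, the increment of $\langle\theta,Z\rangle$ at time $t$ is $\gamma\langle b,z^t\rangle$, where $b_i=\sum_j\theta_{ij}\sqrt{\tau_{ij}}\,y_j^t$ for $i\in S_t$. By Cauchy–Schwarz,
$$\|b\|_2^2\le\sum_{i\in S_t}4\tau_i\sum_j\theta_{ij}^2\le32\|\theta\|_2^2/k.$$
The conditional expectation of $e^{\gamma\langle b,z^t\rangle}$ is at most $e^{\gamma^2\|b\|_2^2/2}$, because $\Sigma_t\preceq I$. Therefore $\mathbb Ee^{\langle\theta,Z\rangle}\le e^{C\|\theta\|_2^2/k}$. By (2), $Z\in\mathcal B^\perp$, so (F1) gives
$$\mathbb E\|M\|_w=\mathbb E\|D^{-1/2}P_{\mathcal B^\perp}Z\|_w\le C\omega/\sqrt k.$$

**The second-order error.** The predictable part of $R_{ij}$ is $\gamma^2\sum_t(\Sigma_t)_{ij}$. By Lemma A.1, it is at most $\gamma^2t_*\cdot16J/k\le CJ/k$ in absolute value. The remaining part is a martingale with root mean square at most $\gamma^2k\sqrt{t_*}$, which tends to zero with $\gamma$. For small $\gamma$, we thus have $\|R\|_w\le\|R\|_\infty\le CJ/k$ with probability at least $3/4$.

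By Markov's inequality, $\|M\|_w\le C\omega/\sqrt k$ with probability at least $3/4$. These two events and the progress event occur together with positive probability. Finally, set the coordinates $y_i\le\delta$ to zero. This changes each product by at most $2\delta$, which is less than $J/k$ for small $\gamma$. ∎

*Remark (order $m$).* Let $E$ consist of $m$-sets. Use the first-order Taylor term of $\prod_{i\in e}y_i$ in (2) and in $M$. Then $\tau_i\le2m/k$ on $I_0$, and first derivatives are at most $2^{m-1}$. The second-order term of a step has conditional mean at most $\gamma^2\binom m22^{m-2}\cdot16J/k$ in absolute value. Higher-order terms are $O(\gamma^3)$ per step and vanish in total as $\gamma\to0$. The remaining arguments are unchanged.

### A.3 Finding a design

**Lemma A.3.** *Let $\|\cdot\|$ be a seminorm on $\mathbb R^E$. Let $L=1+\log|E|$, let $d\ge1$ be an integer, and let $\theta>0$. Suppose that, for every real $H$ with $d/(8\pi L^2)\le H\le|E|$, the cube $[-1,1]^E$ is covered by at most $e^H$ balls of radius $\theta/\sqrt H$ with centres in the cube. Then there is a design with $\dim\mathcal B\le d$ and*
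$$\mathbb E\|D^{-1/2}P_{\mathcal B^\perp}\xi\|\le CL^3\theta.$$

*Proof.* Add $\theta\|v\|_\infty/(2\sqrt{|E|})$ to the seminorm. It becomes a norm, and the covering radii become at most $2\theta/\sqrt H$. It suffices to prove the conclusion for this norm.

**A variational problem.** Put $\mathsf g(W)=(\mathbb E\|W\xi\|^2)^{1/2}$ and $a=2L$, and fix $\omega>0$. Minimize
$$\Psi=\frac1a\operatorname{tr}\log(I+G^{-a}),\qquad G=D^{1/2}WW^\top D^{1/2},$$
over probability vectors $\tau$ and square matrices $W$ with $\mathsf g(W)\le\omega$. The feasible set is compact, and $\Psi$ tends to infinity as $G$ becomes singular. Hence there is a minimizer with $G$ positive definite. Multiplying $W$ on the right by an orthogonal matrix, we may assume $W=D^{-1/2}G^{1/2}$.

Suppose that at most $d$ eigenvalues of $G$ are at most one. Let $\mathcal B$ be spanned by their eigenvectors. Then $P_{\mathcal B^\perp}\preceq G$, so $D^{-1/2}P_{\mathcal B^\perp}D^{-1/2}\preceq WW^\top$, and the width is at most $\omega$.

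We show that the opposite case forces $\omega\le C_0L^3\theta$ for a universal $C_0$. Taking $\omega=2C_0L^3\theta$ then proves the lemma. So assume that more than $d$ eigenvalues are at most one. Put
$$Q=(I+G^a)^{-1},\qquad t=\operatorname{tr}Q\ge(d+1)/2\ge1.$$

**First-order conditions.** Replace $\tau_e$ by $\tau_e(1+xh_e)$, where $\sum_e\tau_eh_e=0$. The derivative of $\Psi$ at $x=0$ is $-\sum_eh_eQ_{ee}$. It must vanish, so
$$Q_{ee}=t\tau_e\qquad\text{for all }e.\tag{3}$$
For any matrix $F$ and $x>0$, the matrix $(W+xF)/(1+x\,\mathsf g(F)/\omega)$ is feasible. The derivative of $\Psi$ along this path at $x=0$ is
$$-2\{\operatorname{tr}(QW^{-1}F)-t\,\mathsf g(F)/\omega\},$$
and it must be nonnegative. Since $(QW^{-1})^\top=D^{1/2}G^{-1/2}Q$, (F2) gives
$$\mathbb E\|D^{1/2}G^{-1/2}Q\xi\|_*\le CLt/\omega.\tag{4}$$

**A spectral projection.** Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $G$, and let $q_s=1/(1+\lambda_s^a)$. Since $\sum_{s\le|E|}1/s\le L$, some $s$ satisfies $sq_s\ge t/L$. For this $s$,
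$$s\ge d/(2L),\qquad\lambda_s^a\le1/q_s\le|E|L\le e^{2L}.$$
In particular, $\lambda_s\le e$. Let $P$ project onto the first $s$ eigenvectors, and put $\varphi=D^{1/2}P\xi$. We have $q_sP\preceq Q$ and $q_s^2P\preceq eG^{-1}Q^2$. Together with $t/q_s\le Ls$, (3) and (4) give
$$P_{ee}\le Ls\,\tau_e,\qquad\mathbb E\|\varphi\|_*\le CL^2s/\omega.\tag{5}$$

**Using the cover.** Set $H=s/(4\pi L)$, which lies in the assumed range. By (5) and $\sum_eP_{ee}=s$,
$$\mathbb E\|\varphi\|_1=\sqrt{\frac2\pi}\sum_e\sqrt{\tau_eP_{ee}}\ge\sqrt{\frac{2s}{\pi L}}=2\sqrt{2H}.$$
On the other hand, $\|\varphi\|_1$ is the maximum of $\langle v,\varphi\rangle$ over the cube. For each centre $v$ of the cover, $\langle v,\varphi\rangle$ is a centred Gaussian variable with variance at most $\sum_e\tau_ev_e^2\le1$. The expected maximum over the centres is therefore at most $\sqrt{2H}$. It follows that
$$2\sqrt{2H}\le\sqrt{2H}+\frac{2\theta}{\sqrt H}\cdot\frac{CL^2s}\omega .$$
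Substituting $s=4\pi LH$ yields $\omega\le C_0L^3\theta$. ∎

**Lemma A.4.** *Let $L=1+\log|E|$ and $1/|E|\le\eta\le1/2$. In the seminorm $\|\cdot\|_w$, the cube $[-1,1]^E$ is covered by at most $e^{3LN(\eta)}$ balls of radius $6\eta$ with centres in the cube.*

*Proof.* Put $N=\min\{N(\eta),|E|\}$. Given $v$ in the cube, take a sparse $\eta$-approximation of the pair weights $(1+v_{ij})w_iw_j$. Write it as $v'_{ij}w_iw_j$. Then $v'\ge0$ has at most $N$ nonzero coordinates, and
$$\|v'-\mathbf 1-v\|_w\le2\eta,\qquad\|v'\|_w\le3.$$
Let $\mathbf 1_e$ be the $e$th unit vector. By nonnegativity, $v'_e\|\mathbf 1_e\|_w\le3$ for every $e$. Round each of these numbers down to a multiple of $\eta/N$, and set $v'_e=0$ if $\|\mathbf 1_e\|_w=0$. This moves $v'$ by at most $\eta$. The number of possible results is at most
$$\{|E|(1+3N/\eta)\}^N\le(4|E|^3)^N\le e^{3LN}.$$
We obtain a cover of radius $3\eta$. Moving the centres into the cube at most doubles the radius. ∎

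### A.4 Proofs of Theorems 3.1 and 3.2

In both proofs, start from $w=\mathbf 1$ and apply Lemma A.2 while the support size $k$ exceeds a threshold $r_0$. Each round multiplies $k$ by at most $8/9$. If the errors of the rounds sum to at most $\varepsilon/2$, every objective is multiplied by a factor in $[1-\varepsilon/2,e^{\varepsilon/2}]$. Then $r(\varepsilon)\le r_0$.

*Proof of Theorem 3.2.* The errors sum to at most $C\{(d+1)/r_0+\omega/\sqrt{r_0}\}$. Take $r_0$ to be a large multiple of $(d+1)/\varepsilon+\omega^2/\varepsilon^2$. For the last assertion, let $\tau$ be uniform and let $\mathcal B$ be spanned by the vectors $(w_iw_jf_{ij})$, $f\in\mathcal F$. This design has width zero. ∎

*Proof of Theorem 3.1.* By definition, $N(\sqrt\varepsilon)\le\varepsilon\Lambda$, and so $\Lambda\ge1/\varepsilon\ge4$. Let $r_0=C_1\Lambda\log^7\Lambda$ with $C_1$ large. Consider a round with $k>r_0$. Put
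$$L=1+\log|E|\le C\log k,\qquad d=\lceil24\pi L^3N(\sqrt\varepsilon)\rceil.$$

Let $d/(8\pi L^2)\le H\le|E|$. Among $\sqrt\varepsilon,\sqrt\varepsilon/2,\sqrt\varepsilon/4,\dots$, let $\eta$ be the smallest number satisfying
$$\eta\ge1/|E|\qquad\text{and}\qquad3LN(\eta)\le H.$$
It exists because $\sqrt\varepsilon$ satisfies both conditions. The number $\eta/2$ fails one of them.

- If it fails the first, then $H\eta^2\le4/|E|\le4\varepsilon\le4\varepsilon^2\Lambda$.
- If it fails the second, then $H\eta^2\le12L(\eta/2)^2N(\eta/2)\le12L\varepsilon^2\Lambda$.

By Lemma A.4, the hypothesis of Lemma A.3 holds with $\theta=6\varepsilon\sqrt{12L\Lambda}$. We obtain a design of dimension at most $d$ and width at most $C\varepsilon L^{7/2}\sqrt\Lambda$.

For large $C_1$, we have $k\ge16(d+1)$. By Lemma A.2, the error of the round is at most
$$C\varepsilon\Big(\frac{L^3\Lambda}k+L^{7/2}\sqrt{\frac\Lambda k}\Big)\le C\varepsilon\,\psi(k),\qquad\psi(k)=\sqrt{\frac{\Lambda\log^7k}k}.$$
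The function $k^{1/4}\psi(k)$ decreases for $k\ge r_0$. The errors therefore sum to at most $C\varepsilon\psi(r_0)$. Finally, $\psi(r_0)\to0$ as $C_1\to\infty$, uniformly in $\Lambda\ge4$. ∎

### A.5 Proofs of the lower bounds

*Proof of Theorem 3.3.* First let $A=1$. Put $J=\lfloor\varepsilon^{-\alpha/2}\rfloor$, and let $m\ge J/\varepsilon$ be a multiple of $J$. Take two groups $\mathcal L$ and $\mathcal R$ of $m$ observations each, and split $\mathcal L$ into $J$ equal cells. The family consists of:

- the indicator $f^{\mathcal R}$ of the pairs inside $\mathcal R$;
- the indicator $f^{\mathrm{cell}}$ of the pairs inside a cell;
- for each $g\in\mathbb R^J$ with $\|g\|_2\le\frac12\sqrt{\varepsilon J}$, the vector $f^g$ that equals $1+g_l$ on pairs joining cell $l$ to $\mathcal R$, and zero elsewhere.

Since $\varepsilon J\le1$, we have $1+g_l\ge1/2$.

**Few pairs suffice.** The three types have disjoint supports, and one pair reproduces each of the first two. On the support of the third type, given pair weights induce a distribution $\mu$ on the cells. One pair per cell reproduces $\mu$ exactly. Alternatively, some empirical distribution of $s$ draws from $\mu$ is within $s^{-1/2}$ of $\mu$ in Euclidean norm, which gives relative error at most $\sqrt{\varepsilon J/s}$. Hence
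$$N(\eta)\le3+J\min\{1,\varepsilon/\eta^2\}\le3+J(\varepsilon/\eta^2)^{\alpha/2}\le4\eta^{-\alpha}.$$

**Many observations are needed.** Let $w$ give an $\varepsilon$-approximation with $r$ nonzero coordinates. Let $a$ and $b$ be its totals on $\mathcal L$ and $\mathcal R$, and let $x_l$ be the share of cell $l$ in $a$. The vectors $f^{\mathcal R}$ and $f^0$ give
$$b^2\ge(1-\varepsilon)m(m-1)\ge(1-\varepsilon)^2m^2,\qquad|ab-m^2|\le\varepsilon m^2.$$
Thus $a\le m(1+\varepsilon)/(1-\varepsilon)$.

If $\sum_lg_l=0$, the full total of $f^g$ is $m^2$ and its weighted total is $ab(1+\langle x,g\rangle)$. Therefore $|\langle x,g\rangle|\le2\varepsilon/(1-\varepsilon)\le3\varepsilon$. Taking $g$ parallel to $x-\mathbf 1/J$ gives $\|x-\mathbf 1/J\|_2\le6\sqrt{\varepsilon/J}$, and so $\|x\|_2^2\le(1+36\varepsilon)/J$.

Finally, $f^{\mathrm{cell}}$ and Cauchy–Schwarz give
$$(1-\varepsilon)^2\frac{m^2}J\le(1-\varepsilon)m\Big(\frac mJ-1\Big)\le a^2\|x\|_2^2-\sum_{i\in\mathcal L}w_i^2\le a^2\Big(\frac{1+36\varepsilon}J-\frac1r\Big).$$
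By the bound on $a$,
$$J/r\le1+36\varepsilon-(1-\varepsilon)^4/(1+\varepsilon)^2\le42\varepsilon.$$
Since $J\ge\varepsilon^{-\alpha/2}/2$, this proves the case $A=1$. In general, take the union of $A$ copies on disjoint sets of observations. Both bounds are multiplied by $A$. When $\alpha=0$, we have $J=1$, and each copy spans three dimensions. ∎

*Proof of Proposition 2.1.* (i) Take the indicator of a perfect matching, whose total is $n/2$. At most a quarter of the matched pairs have $\pi_i+\pi_j>8r/n$. By Markov's inequality, their weighted total reaches $n/4$ with probability at most $1/2$. Every other matched pair has $\pi_i\pi_j\le16r^2/n^2$. The probability that any of those is sampled is at most $8r^2/n$.

(ii) Split the observations into two groups of size $m=n/2$. Take the indicators of the pairs inside the first group, inside the second, and between the two. Let $a$ and $b$ be the group totals of $w$, and let $S$ be the larger of one and its support size. The variable
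$$Z=(a-b)^2-\sum_iw_i^2$$
is twice the sum of the first two weighted totals minus twice the third. Hence $\mathbb EZ=-2m$ and $Z\le4m^2\Delta$.

If $\Delta\le1/4$, then $a,b\ge(1-\Delta-1/m)m\ge m/2$ and $ab\le(1+\Delta)m^2$. So $|a-b|\le C(m\Delta+1)$ and $\sum_iw_i^2\ge m^2/S$, which gives
$$Z\le Cm^2\Delta^2+C-m^2/S.$$
If $\Delta>1/4$, the same inequality follows from $Z\le4m^2\Delta$. Take expectations and use $\mathbb E(1/S)\ge1/(r+1)$. ∎

### A.6 Proof of Corollary 3.4

The multipliers $a_{ij}$ can be absorbed into the pair weights $u$.

(i) The family spans at most three dimensions. Apply Theorem 3.2.

(ii) Consider the vectors $|\langle(Y_{ij},X_{ij},1),\vartheta\rangle|$, indexed by $i<j$, for $\vartheta\in\mathbb R^{p+2}$. The $\ell_1$ row sampling theorem (Talagrand, 1990; Cohen and Peng, 2015) gives $N(\eta)\le Cp\log(p+2)/\eta^2$ for this family. Apply Theorem 3.1. The rank loss belongs to the family. The CRR loss with kernel $K$ and bandwidth $h$ is $\int|Y_{ij}-X_{ij}^\top\beta-hv|K(v)\,dv$, which is a nonnegative mixture of its members.

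(iii) and (iv) Apply Theorem 3.1 to the vector $(a_{ij})$ together with the vectors $(a_{ij}(1+\ell_{ij}))$. For these bounded losses, relative and additive errors are equivalent up to constants. In (iii), every distribution on pairs has an additive $\eta$-approximation of size $O(\eta^{-2v/(v+1)})$ within its support (Matoušek, 1995). In (iv), the loss is a Lipschitz function of a bounded linear functional of a bounded vector in a Euclidean space. Symmetrization and contraction then show that $O(\eta^{-2})$ sampled pairs suffice. ∎

### A.7 Proofs for Section 4

*Proof of Theorem 4.1.* The update preserves nonnegativity and the total weight. A vertex in Step 3 has at least $q/2$ coordinates equal to $\pm1$, so at least $q/4$ equal $-1$. There are at least $k/(4q)$ groups, and each round therefore removes at least $k/32$ observations. There are $O(\log n)$ rounds, each evaluating $O(k+B)$ pairs. Median selection, alias sampling and linear algebra within the groups give the running time.

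Fix a round and one coordinate of $g$. Put $m_i=\sum_jw_jg_{ij}$, and note that $w_i\le2/k$ for every grouped $i$. By Step 3, the change in $U$ is
$$2\sum_T\sigma_T\sum_{i\in T}w_ix_i(m_i-\widehat m_i)+\sum_{T,T'}\sigma_T\sigma_{T'}\sum_{i\in T,\,j\in T'}w_iw_jx_ix_jg_{ij}.$$
The signs are conditioned on an event of probability at least $1/2$, which at most doubles second moments. We may thus treat them as independent.

Since $\mathbb E(m_i-\widehat m_i)^2\le k/B$, the first term has second moment at most $8q/B$. In the second term, each inner sum is at most $4q^2/k^2$ in absolute value, and there are at most $k/(2q)$ groups. The part with $T=T'$ is therefore at most $2q/k$. The part with $T\ne T'$ has second moment at most $8q^2/k^2$. Summing over the rounds by Minkowski's inequality proves the bound. ∎

*Proof of Corollary 4.2.* Here $d=O(\log^pn)$, and the omitted terms of the power series total $O(1/n)$. By Theorem 4.1 and (A1),
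$$\zeta:=\sup_{\beta\in\Theta}\Big\|\sum_{i\ne j}(w_iw_j-n^{-2})\nabla\ell(V_i,V_j;\beta)\Big\|_2=O_p\Big(\frac{\log^pn}r+\frac1{\sqrt{n\log n}}\Big).$$
Let $4\zeta/\lambda<\rho\le\delta$. On the sphere of radius $\rho$ about $\widehat\beta$, (A2) shows that the outward derivative of the subsample objective is at least $\lambda\rho/2-\zeta>0$. This objective is convex, so all its minimizers lie inside the sphere. Hence $\|\widetilde\beta-\widehat\beta\|_2\le4\zeta/\lambda$ with probability tending to one. ∎
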